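# Price Competition for Min-Buying Consumers is PSPACE-Complete at Exponential Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unit-demand pricing with unlimited supply when every product has its own seller. Each consumer has budgets for some of the products and buys the cheapest one she can afford. Sellers choose their prices simultaneously and may randomize.

We show that computing an $\varepsilon$-Nash equilibrium, with $\varepsilon$ given in binary, is PSPACE-complete in the following sense. An $\varepsilon$-equilibrium can be generated in polynomial space. Conversely, it is PSPACE-hard to estimate within $0.04$ the probability that a given price is at least $2/3$, even if the algorithm may choose the $\varepsilon$-equilibrium. This holds when all non-zero budgets equal $1$, every consumer considers at most two products, and every product is considered by a constant number of consumers. The reduction uses exponentially small $\varepsilon$, and the lower bound also covers exact equilibria.

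If four consumers may have other budgets, it is PSPACE-complete to distinguish markets in which every $\varepsilon$-equilibrium collects almost all of the monopoly revenue from markets in which every $\varepsilon$-equilibrium collects an exponentially small fraction of it. Neither hardness result holds for max-buying or rank-buying consumers, unless NP = PSPACE.

## 1 Introduction

A consumer who compares offers rarely sees all of them. She looks at a few shops and buys from the cheapest. A shop therefore has some customers who look nowhere else and others for whom it must compete, and it has to charge them all the same price. Given complete data on who compares what, one would like to predict the prices that result.

The non-parametric pricing problem of Rusmevichientong, Van Roy and Glynn [19] describes such data by a list of consumers, each with budgets for some products. A *min-buying* consumer takes the cheapest product she can afford. A *max-buying* consumer takes the most expensive one, and a *rank-buying* consumer follows a personal ranking. Aggarwal et al. [1] gave approximation algorithms for a monopolist who sets all prices. Briest and Krysta [6] proved that the monopolist's problem is much harder to approximate under min-buying than under max-buying. They also considered the *pricing game* in which each product belongs to a different seller. They showed that its price of anarchy is $2$ under max-buying and observed that it is unbounded under min-buying. This leaves the question of what happens in a given min-buying market.

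When all non-zero budgets are equal, the min-buying game is a standard model of price dispersion, going back to Varian [23]. If consumers also consider at most two products, it is a *Bertrand network* in the sense of Babaioff, Lucier and Nisan [3]. The game is played once, information is complete, and each player picks a single number. One might expect it to be no harder to solve than a bimatrix game, where finding an equilibrium is in PPAD at every precision.

Our main result is that the problem is PSPACE-complete when the precision is given in binary. The difficulty does not come from choosing among equilibria, or from the time needed to print one. In the networks we construct, all equilibria agree on whether a certain seller rarely or frequently offers a discount, and this one bit is the truth value of a quantified Boolean formula.

### 1.1 Related Work

The lower bounds of [6] for the monopolist have since been strengthened. Chalermsook, Laekhanukit and Nanongkai [8] give nearly tight bounds in the number of products and the number of non-zero budgets per consumer, assuming the Exponential Time Hypothesis. Caragiannis et al. [7] study the efficiency and complexity of price competition among single-product sellers in a related model.

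For equal budgets, Narasimhan [17] solved the case of two sellers. Baye, Kovenock and de Vries [4] found that Varian's model has a continuum of equilibria with more than two sellers. Our main gadget exploits an indeterminacy of this kind. Armstrong and Vickers [2] solve several further patterns of consideration. Babaioff et al. [3] prove that Bertrand networks have exact equilibria and analyze some classes of graphs.

The closest work is that of Hajiaghayi and Shin [15], who study the time complexity and the structure of equilibria in Bertrand networks. They show that with $n$ sellers every equilibrium revenue profile is realized by distributions with at most $2^n$ pieces, each linear in the reciprocal price, and that some revenue profiles need exponentially many pieces. A long description does not by itself make a single probability or revenue hard to estimate. To our knowledge, no PSPACE lower bound for these games has been published.

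Finding an approximate equilibrium of an explicitly given finite game is PPAD-complete [10, 11]. We borrow from these papers the use of small games as arithmetic gates and the passage to well-supported equilibria. Harder problems are known when a particular equilibrium is requested [14] or when payoffs are given by circuits [12]. For first-price auctions with correlated values and discrete bids, deciding whether a pure equilibrium exists is NP-hard [13], and finding a mixed one is PPAD-hard [9].

### 1.2 Preliminaries

Supply is unlimited throughout. Consumers are listed one by one and have no weights.

**Definition 1. (Pricing Game)** We are given products $\mathcal P$, consumers $\mathcal C$ and rational budgets $b(c,e)\ge0$, the largest of which is $B$. The seller of product $e$, also called $e$, chooses a price $p(e)\in[0,B]$ and maximizes his expected revenue. Consumer $c$ can *afford* $e$ if $b(c,e)>0$ and $p(e)\le b(c,e)$. Under min-buying she buys a cheapest product she can afford, if there is one. Ties are broken uniformly at random.

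Given independent mixed strategies, let $u_e$ be the supremum over all prices of the expected revenue of $e$. The strategies form an *$\varepsilon$-equilibrium* if every seller $e$ earns at least $u_e-\varepsilon$. It is *well-supported* if almost every price used by $e$ earns at least $u_e-\varepsilon$. We write $\mathrm{opt}$ for the largest total revenue of any price assignment.

An instance is a *Bertrand network* if all non-zero budgets are $1$ and every consumer has at most two of them. A consumer with one such budget is *captive*, and one with two is *shared*.

**Definition 2. (EQ-MIN)** Given a min-buying instance, a product $e$ and a rational $\varepsilon>0$ in binary, distinguish the following cases.

- In every $\varepsilon$-equilibrium, $\Pr[p(e)\ge2/3]\ge0.99$.
- In every $\varepsilon$-equilibrium, $\Pr[p(e)\ge2/3]\le0.9$.

Any algorithm that estimates this probability within $0.04$, for an $\varepsilon$-equilibrium of its own choice, solves EQ-MIN.

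### 1.3 Contributions

*Min-Buying:* EQ-MIN is PSPACE-hard on Bertrand networks with a constant number of consumers per product. So is approximating the revenue of a given seller within some constant factor (Theorem 2.1). Conversely, an $\varepsilon$-equilibrium of any min-buying instance can be generated in polynomial space (Theorem 2.2). The construction also shows that precise equilibria have no small circuits unless PSPACE $\subseteq$ P/poly, and that first-price auctions with correlated participation are equally hard.

*The Price of Anarchy:* With four consumers whose budgets are not restricted to $0$ and $1$, it is PSPACE-complete to tell whether all $\varepsilon$-equilibria have total revenue at least $(1-2^{-|\mathcal C|})\,\mathrm{opt}$ or all have total revenue at most $2^{-|\mathcal C|}\,\mathrm{opt}$ (Theorem 3.1). Again $\varepsilon$ is given in binary.

| Selection rule | $\varepsilon\ge B/\mathrm{poly}$ | $\varepsilon$ in binary |
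|---|---|---|
| Max-buying, rank-buying | in NP | in NP |
| Min-buying | in NP | **PSPACE-complete** |

Figure 1: Complexity of the promise problems in Definition 2 and Theorem 3.1.

*Techniques:* We treat the price axis as time and a seller's distribution function as a signal. Suppose that two identical sellers compete with a third. In equilibrium they must jointly cover an interval of prices, but they may divide it in any way. An arbitrarily weak outside signal decides the division, and the distribution function of one of the two becomes the integral of the sign of that signal. Repeating the operation "take the sign and integrate" eliminates one quantifier per step. The idea of obtaining PSPACE from a chain of integrations is taken from Kawamura's work on differential equations [16].

The main obstacle is that competition acts in both directions, so every gadget disturbs the one it reads from. We separate the integrators by longer and longer paths of sellers. Then we prove an error bound that is linear in $\varepsilon$ for all well-supported $\varepsilon$-equilibria, with a constant that does not depend on the size of the network.

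*Outline:* Section 2 proves the lower and upper bounds for min-buying. Section 3 treats total revenue, and Section 4 the other selection rules. Section 5 concludes. The appendices prove Proposition 2.1 and Lemma 2.1.

## 2 Min-Buying

### 2.1 Hardness of Equilibrium Computation

We reduce from a problem about functions of one variable. A *circuit* has gates $u+v$, $-u$ and $\max\{u,v\}$ on real numbers. Its output is positively homogeneous in its inputs. For $\varphi:[0,1]\to\mathbb R$ let

$$(I\varphi)(\tau)=\int_0^\tau \operatorname{sgn}\varphi(s)\,ds .$$

Call a continuous $\varphi$ *$(n,K)$-regular* if it has at most $K$ linear pieces, all slopes have absolute value at least $1$, $\varphi(0)=0$, and $I^k\varphi(1)=0$ for $0\le k\le n+1$. Each $I^k\varphi$ then has at most $K$ such pieces as well, because a piece contains at most one zero and the breakpoints of $I^{k+1}\varphi$ are zeros of $I^k\varphi$.

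**Proposition 2.1.** *Given a quantified Boolean formula $\Psi$ with $n$ variables, one can compute in polynomial time a circuit that maps $(1,\tau)$ to $\varphi(\tau)$, where $\varphi$ is $(n,2^{8n+2})$-regular. If $\Psi$ is true, then $I^{n+1}\varphi(1/2)\ge0.45$. Otherwise $I^{n+1}\varphi(1/2)\le-0.45$.*

Deciding $\Psi$ is PSPACE-complete [21]. We will obtain the following theorem by making a market compute $I^{n+1}\varphi$.

**Theorem 2.1.** *There are constants $\Delta$ and $\beta>1$ such that EQ-MIN is PSPACE-hard on Bertrand networks with at most $\Delta$ consumers per product. On these networks, with $\varepsilon$ in binary, it is also PSPACE-hard to approximate within a factor of $\beta$ the revenue of a given seller in any $\varepsilon$-equilibrium. Both lower bounds also hold for exact equilibria.*

Let $W\ge1000$ be a multiple of $20$, to be fixed in Lemma 2.1. Our networks consist of *blocks*, each with one seller called the *hub* and one or two called *leaves*. A *link* is a single shared consumer between sellers of different blocks. Every seller has at most two links, which may be parallel. There are three kinds of blocks.

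- A *cell* of weight $w\in\{W,W^2\}$ has one or two leaves, each sharing $w$ consumers with the hub. Every seller in a cell has as many captive consumers as shared ones, links included.
- A *source* of type $\kappa\in\{3,4,\frac92,5,6\}$ has one leaf, which shares $W$ consumers with the hub. The leaf has $9W/\kappa$ captive consumers and no links. The hub has no captive consumers.
- A *probe* is a source of type $\frac92$ with one extra consumer, whose budget for the leaf is $4/5$. She may consider one product outside the blocks, provided that it is priced above $1$ almost surely. Probes are used only in Section 3.

We describe a price $p\in(0,1]$ by $t=1/p-1$. For a seller $e$ let $T_e=1/p(e)-1$ and

$$x_e(t)=\Pr[T_e\le t],\qquad \xi_e(t)=x_e(t)-t,\qquad g_e=\sum_{\text{links } \{e,f\}}\xi_f .$$

We call $\xi_e$ the *signal* and $g_e$ the *input* of $e$, and consider both on $[0,1]$. For a source put $z(t)=\min\{1,9t/\kappa\}$ and $t_2=\kappa/9$. For a probe put

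$$t_1=\tfrac14-\tfrac1{2W},\qquad t_2=\tfrac12+\tfrac1{2W},\qquad z(t)=\min\{1,\,2t,\,\max\{2t_1,\,2t-\tfrac1W\}\}.$$

**Lemma 2.1.** *There is a constant $W$ such that, for all sufficiently small $\varepsilon>0$, the following holds in every well-supported $\varepsilon$-equilibrium of every such network. All prices in the blocks lie in $(0,1]$ almost surely. The equations and inequalities below hold up to an error $O(\varepsilon)$, uniformly in $t\in[0,1]$ and in the network.*

*(a) The hub $h$ of a source or probe has $x_h=z$. If $h$ has a single link, leading to $e$, then $u_h=(W+x_e(t_2))/(1+t_2)$. In a probe, the leaf is then priced above $4/5$ with probability $(u_h(1+t_1)-x_e(t_1))/W$.*

*(b) In a cell with hub $h$ and one leaf $a$, we have $\xi_h=-g_a/w$ and $\xi_a=-g_h/w$.*

*(c) In a cell with hub $h$ and leaves $a,a'$, there is a number $\lambda$, with positive and negative parts $\lambda^+$ and $\lambda^-$, such that*

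$$\xi_h(t)=-\tfrac1w\max\{g_a(t)-\lambda^+(1+t),\ g_{a'}(t)-\lambda^-(1+t)\}.$$

*Almost every $t\in[0,1]$ used by $a$ satisfies $g_a(t)-g_{a'}(t)\ge\lambda(1+t)$, and almost every one used by $a'$ satisfies the reverse inequality. For every interval $J\subseteq[0,1]$, the sum $\Pr[T_a\in J]+\Pr[T_{a'}\in J]$ is at least $1.8|J|$. It equals $2|J|$ if $h$ has no links.*

From now on $W$ is fixed and hidden constants may depend on it. A cell with two leaves can be used in two ways.

**Lemma 2.2.** *In the setting of Lemma 2.1, consider a cell with hub $h$ and leaves $a,a'$.*

*(a) Let $\delta\ge\varepsilon$. If $|g_a|,|g_{a'}|\le\delta$ outside $[1/3,2/3]$, then $\xi_h=-\max\{g_a,g_{a'}\}/w+O(\delta)$.*

*(b) Let $h$ have no links and let $F$ be $(0,K)$-regular. Suppose that $|g_a-g_{a'}-\rho F|\le\rho\delta$, where $0<\rho\le1$ and $\delta\ge\varepsilon/\rho$. Then $\xi_a=IF+O(K\delta)$ and $\xi_{a'}=-IF+O(K\delta)$.*

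*Proof.* (a) Suppose that $|\lambda|$ exceeds a large multiple of $\delta$. By Lemma 2.1(c), one leaf then never uses $[0,1/3)\cup(2/3,1]$. But the two leaves together put mass at least $1.2-O(\varepsilon)>1$ on this set. Hence $\lambda=O(\delta)$, and the claim follows.

(b) Assume $\lambda\ge0$. Otherwise exchange the leaves and replace $F$ by $-F$. Within $[0,1]$, leaf $a$ uses only points with $F\ge-O(\delta)$. These points form at most $K$ intervals, and those among them with $F\le0$ have measure $O(K\delta)$. Let $U=\{F>0\}$. The last statement of Lemma 2.1(c) gives $\Pr[T_a>1]=O(\varepsilon)$ and

$$x_a(t)\le2|U\cap[0,t]|+O(K\delta),\qquad 1-x_a(t)\le2|U\cap[t,1]|+O(K\delta).$$

Since $IF(1)=0$, we have $|U|=1/2$. So both inequalities are tight up to $O(K\delta)$. Finally, $2|U\cap[0,t]|=t+IF(t)$ and $\xi_a+\xi_{a'}=O(\varepsilon)$. ∎

**Lemma 2.3.** *Given $n$, $K$, a circuit for an $(n,K)$-regular function $\varphi$ and $\delta>0$, one can construct a network of blocks, a seller $a$ and a rational $\varepsilon>0$ with the following property. In every well-supported $\varepsilon$-equilibrium and for all $t\in[0,1]$,*

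$$\left|x_a(t)-t-\min\{t,\tfrac49,1-t\}-\tfrac19 I^{n+1}\varphi(9t-4)\right|\le\delta,\tag{1}$$

*where $I^{n+1}\varphi$ is taken to be zero outside $[0,1]$. The time needed is polynomial in the circuit size, $n$, $\log K$ and $\log(1/\delta)$.*

*Seller $a$ is one of the two leaves of a cell. Each of these leaves is linked to the hub of its own block, called its reader, which has no other links. We may take both readers to be sources of type $\frac92$ or both to be probes. There are no other probes.*

*Proof.* **Functions:** Let $s_\kappa(t)=\min\{1,9t/\kappa\}-t$, the ideal signal of a source. For $0\le k\le n$ define

$$F_k(t)=\begin{cases}3t&\text{on }[0,\frac39],\\ 4-9t&\text{on }[\frac39,\frac49],\\ I^k\varphi(9t-4)&\text{on }[\frac49,\frac59],\\ 5-9t&\text{on }[\frac59,\frac69],\\ 3t-3&\text{on }[\frac69,1].\end{cases}$$

Each $F_k$ is $(0,K+4)$-regular, and

$$IF_k(t)=\min\{t,\tfrac49,1-t\}+\tfrac19I^{k+1}\varphi(9t-4).$$

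So (1) says that $\xi_a$ is close to $IF_n$. Checking the five intervals gives

$$F_k=9\,IF_{k-1}+4s_3-8s_4-8s_6\qquad(k\ge1).\tag{2}$$

To obtain $F_0$, let $\chi_1=-3s_3+8s_4-5s_5$ and $\chi_2=-4s_4+10s_5-6s_6$. These are hat functions of height $1$, supported on $[\frac39,\frac59]$ and $[\frac49,\frac69]$. Feed $(\chi_1+\chi_2,\chi_2)$ into the circuit for $\varphi$. On $[\frac49,\frac59]$ this pair equals $(1,9t-4)$. Elsewhere it is a non-negative multiple of $(1,0)$ or $(1,1)$, so the output is zero by homogeneity. Adding $4s_3-4s_4+5s_5-8s_6$ yields $F_0$. In this circuit for $F_0$, the arguments of every max gate vanish outside $[1/3,2/3]$.

**Gates:** By inserting copy gates we make any circuit layered, with fan-out at most two. We replace each gate by cells, linking the sellers that carry its arguments to leaves and reading its result from the last hub.

- A copy or sum gate is two one-leaf cells of weight $W$ in series. The arguments are linked to the first leaf, and the first hub is linked to the second leaf.
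- A negation is a single one-leaf cell of weight $W^2$.
- A max gate is a two-leaf cell of weight $W$, with one argument per leaf, followed by a one-leaf cell of weight $W$.

Each gate scales its result by $W^{-2}$. Suppose that the inputs of one of our circuits have error at most $\delta'\ge\varepsilon$. By Lemmas 2.1(b) and 2.2(a), a signal in layer $i$ equals $W^{-2i}$ times the intended function, with error at most $C^i\delta'$ for a constant $C\ge1$.

**Network:** For $k=0,\dots,n$ take a cell of weight $W$ with leaves $a_k,a_k'$ and no links at the hub. Build the circuit for $F_0$ from sources, let $d$ be its depth, and link its output to $a_0$.

Let $d'$ be the constant depth of a circuit without max gates that evaluates (2) from $-IF_{k-1}$ and the source signals, reading $-IF_{k-1}$ once. For an integer $L\ge d'$ chosen below, put

$$\gamma=W^{-2L},\qquad \rho_k=W^{-2d}\gamma^k .$$

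For each $k\ge1$, feed $a'_{k-1}$ and new sources into a copy of this circuit. Follow it by a path of $d+kL-d'$ copy gates, and link the last hub to $a_k$. The total scaling from $a'_{k-1}$ to $a_k$ is $\rho_k$. Finally attach the two readers to $a=a_n$ and $a_n'$. Choose $\varepsilon\le\gamma\rho_nC^{-d}$ small enough for Lemma 2.1.

**Errors:** Let $E_k$ be the larger of $\|\xi_{a_k}-IF_k\|_\infty$ and $\|\xi_{a'_k}+IF_k\|_\infty$, and let $E_{-1}=0$.

In the forward direction, each cell of a path multiplies the signal by $-1/W$ and adds an error $O(\varepsilon)$. These errors form a geometric series. Thus the signal arriving at $a_k$ is $\rho_k(F_k+O(E_{k-1}+\gamma))$. For $k=0$ the same holds because $C^d\varepsilon\le\gamma\rho_0$.

In the backward direction we use the second equation of Lemma 2.1(b). We have $|\xi_{a_{k+1}}|\le1$, and each cell of the path leading to $a_{k+1}$ passes this signal back divided by $W$. The first leaf of the path therefore has signal $O(\rho_{k+1}+\varepsilon)$. The circuit before it has constant size and only one-leaf cells, so the same bound holds for all its leaves. Hence $g_{a_k'}=O(\gamma\rho_k)$ for $k<n$. For $k=n$, the signals of the two readers differ by $O(\varepsilon)$, by Lemma 2.1(a).

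For every $k$ we conclude that

$$g_{a_k}-g_{a_k'}=\rho_k\bigl(F_k+O(E_{k-1}+\gamma)\bigr).$$

Lemma 2.2(b) gives $E_k\le C'K(E_{k-1}+\gamma)$ for a constant $C'\ge1$. Thus $E_n\le(2C'K)^{n+1}\gamma$, which is at most $\delta$ for a polynomially large $L$. The network has polynomial size and $\varepsilon$ has polynomially many bits. ∎

*Proof of Theorem 2.1.* **Well-supported equilibria:** Consider any instance with at most two non-zero budgets per consumer, and let $R=B|\mathcal C|$. In an $\varepsilon_0$-equilibrium, Markov's inequality shows that seller $e$ puts mass at most $\sqrt{\varepsilon_0}$ on prices that earn less than $u_e-\sqrt{\varepsilon_0}$. Condition every strategy on avoiding these prices. The revenue of any fixed price changes by at most $R\sqrt{\varepsilon_0}$. The result is a well-supported $\varepsilon$-equilibrium with $\varepsilon=(1+2R)\sqrt{\varepsilon_0}$. Each seller's price probabilities, each seller's revenue and the total revenue change by at most $\varepsilon$. So it suffices to analyze well-supported $\varepsilon$-equilibria and to output the corresponding $\varepsilon_0$.

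**Prices:** Apply Lemma 2.3 to the function of Proposition 2.1, with $\delta=0.001$ and sources as readers. This gives a Bertrand network with at most $\Delta=2W^2+4$ consumers per product. By (1), the probability $\Pr[p(a)\ge2/3]=x_a(1/2)$ is within $\delta$ of $\frac{17}{18}+\frac19I^{n+1}\varphi(1/2)$. It is at least $0.993$ if $\Psi$ is true and at most $0.896$ otherwise.

**Revenue:** By Lemma 2.1(a), the hub of the reader of $a$ earns $\frac23(W+x_a(1/2))+O(\varepsilon)$. For small $\varepsilon$ this is at least $\frac23(W+0.99)$ in the first case and at most $\frac23(W+0.9)$ in the second.

Exact equilibria exist by [3], and they are $\varepsilon_0$-equilibria. ∎

Allowing a compressed description of the strategies does not help.

**Corollary 2.1.** *Unless PSPACE $\subseteq$ P/poly, Bertrand networks do not always have an $\varepsilon$-equilibrium whose probabilities $\Pr[p(e)\ge q]$ can be evaluated within $\varepsilon$ by Boolean circuits of size polynomial in the network size, $\log(1/\varepsilon)$ and the length of the rational $q$.*

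*Proof.* Let every $n$-bit string encode a quantified formula, padded to $n$ variables. In Appendix A, use the concatenation of the words $\omega(\Psi)\overline{\omega(\Psi)}$ for all $2^n$ strings. The running integrals return to zero after each word, so the argument applies to each word separately. We obtain an $(n,2^{9n+2})$-regular $\varphi$. At the midpoint of the part belonging to $\Psi$, the value of $I^{n+1}\varphi$ is at least $0.45\cdot2^{-n}$ if $\Psi$ is true and at most $-0.45\cdot2^{-n}$ otherwise. Apply Lemma 2.3 with $\varepsilon\le\delta=2^{-n}/100$, and pass to $\varepsilon_0$ as above. By (1), a circuit for $x_a$ decides all formulas of length $n$. ∎

**Corollary 2.2.** *Consider a first-price auction with bids in $[0,1]$ and uniform tie-breaking, for an item that is worth $1$ to everyone. A set of at most two participants is drawn from an explicitly given distribution, and bidders do not learn who else takes part. With $\varepsilon$ in binary, it is PSPACE-hard to estimate within $0.04$ the probability that a given bidder bids at most $1/3$ in any ex ante $\varepsilon$-equilibrium.*

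*Proof.* Draw a uniformly random consumer of a Bertrand network and let her sellers participate. With bid $1-p$ in place of price $p$, the payoffs are those of the pricing game divided by $|\mathcal C|$. ∎

### 2.2 A Polynomial Space Algorithm

The matching upper bound needs no restriction on the budgets.

**Theorem 2.2.** *Given any min-buying instance and $\varepsilon>0$ in binary, an $\varepsilon$-equilibrium with finite support can be written to an output tape using polynomial workspace. Its price probabilities and revenues can be computed in polynomial space. In particular, EQ-MIN is PSPACE-complete.*

*Proof.* Let $R=B|\mathcal C|$ and $N=\lceil2R/\varepsilon\rceil$, and restrict prices to multiples of $B/N$. Lowering a price never loses a min-buying consumer, so rounding a deviation down to this grid costs at most $\varepsilon/2$.

Call a profile on the grid *certified* by numbers $\hat u_e$ if every grid price earns $e$ at most $\hat u_e$ and every price he uses earns at least $\hat u_e-\varepsilon/2$. A certified profile is an $\varepsilon$-equilibrium of the original game.

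The grid game has an exact equilibrium [18]. Round its probabilities to multiples of $1/D$ without enlarging the supports, where $D=\lceil16R|\mathcal P|(N+1)/\varepsilon\rceil$. The revenue of any price changes by at most $\varepsilon/16$. The rounded profile is therefore certified by multiples of $\varepsilon/16$.

Fix such a vector $\hat u$ and scan the grid upwards. At price $p$, store $p$ and the numbers $\Pr[p(f)<p]$ and $\Pr[p(f)<p,\ p(f)\le b(c,f)]$ for all $f$ and $c$. A step chooses the probabilities $\Pr[p(f)=p]$. These data give, for every consumer and every competitor, the probabilities that he is affordable and cheaper, or affordable and tied. Since sellers are independent, the revenue of each seller at $p$ can be computed in polynomial time by dynamic programming over the number of ties. We allow the step if the conditions for $\hat u$ hold at $p$.

Certified profiles are thus paths, ending with total mass $1$ for every seller, in a graph whose nodes have polynomially many bits and whose arcs can be checked in polynomial time. By Savitch's theorem [20], reachability in this graph can be decided in polynomial space. Take the first $\hat u$ for which a path exists, and repeatedly output the first step that can be completed to a path. Probabilities and revenues can be summed along the way. ∎

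If $B/\varepsilon$ is polynomially bounded, a certified profile has polynomial size and can be guessed and verified. So Theorem 2.1 cannot hold for inverse polynomial $\varepsilon$, unless NP = PSPACE.

## 3 The Price of Anarchy

A cheap product can divert a min-buying consumer from a very expensive one. We use this effect to turn the small gap of Theorem 2.1 into a gap between almost all and almost none of the optimal revenue.

**Theorem 3.1.** *Given a min-buying instance and $\varepsilon>0$ in binary, it is PSPACE-complete to distinguish the following cases.*

- *Every $\varepsilon$-equilibrium has expected total revenue at least $(1-2^{-|\mathcal C|})\,\mathrm{opt}$.*
- *Every $\varepsilon$-equilibrium has expected total revenue at most $2^{-|\mathcal C|}\,\mathrm{opt}$.*

*This holds even if each consumer has at most two non-zero budgets, each product has a constant number of consumers, and all but four consumers have budgets in $\{0,1\}$.*

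*Proof.* Raising every price to the next budget value does not change who can afford what. So $\mathrm{opt}$ can be found by enumeration in polynomial space, and membership follows from Theorem 2.2.

**Products:** Apply Lemma 2.3 as in the proof of Theorem 2.1, but with probes as readers. Let $e_0$ be the leaf of the probe that reads $a$. Add two products $e_1$ and $e_2$. Define

$$\pi^*=\frac1W\left(\frac{1+t_1}{1+t_2}(W+0.95)-2t_1\right),\qquad b^*=3+\frac3{\pi^*},\qquad M=8|\mathcal C|\,2^{|\mathcal C|},$$

where $\mathcal C$ is the final set of consumers. Since $W\ge1000$, we have $\pi^*\ge0.8$ and $b^*<7$.

**Consumers:** The extra consumer of $e_0$ also gets budget $b^*$ for $e_1$. One new consumer has budget $3$ for $e_1$ and budget $M$ for $e_2$. Another has budget $7$ for $e_2$ only. Together with the extra consumer of the second probe, these are the four exceptions. We have $M\le\mathrm{opt}\le M+7|\mathcal C|$.

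As before, it suffices to consider a well-supported $\varepsilon$-equilibrium with $\varepsilon$ small. Seller $e_2$ earns at least $7$ at price $7$ and at most $6$ at prices up to $3$, so $p(e_2)>3$ almost surely. Seller $e_1$ then earns at least $3$ at price $3$ and at most $2$ at prices up to $1$, so $p(e_1)>1$ almost surely. This is the condition in the definition of a probe, and Lemmas 2.1 and 2.3 apply.

Let $\pi=\Pr[p(e_0)>4/5]$. Lemma 2.1(a) gives

$$W(\pi-\pi^*)=\frac{1+t_1}{1+t_2}\bigl(x_a(t_2)-0.95\bigr)-\bigl(x_a(t_1)-2t_1\bigr)+O(\varepsilon).$$

By (1), $|x_a(t_1)-2t_1|\le0.001$. The function that $x_a$ approximates in (1) is non-decreasing and $2$-Lipschitz, so $x_a(t_2)\ge0.993$ if $\Psi$ is true and $x_a(t_2)\le0.897$ otherwise. Hence $W(\pi-\pi^*)$ is at least $0.03$ or at most $-0.03$, respectively.

The best price of $e_1$ above $3$ is $b^*$, which earns $b^*\pi$. His best price up to $3$ is $3$, which earns $3(1+\pi)$. The difference is $3(\pi/\pi^*-1)$, and its absolute value exceeds $\varepsilon$.

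**Completeness:** If $\Psi$ is true, then $p(e_1)>3$ almost surely. Seller $e_2$ can then sell at price $M$, so he earns at least $M-\varepsilon$.

**Soundness:** If $\Psi$ is false, then $p(e_1)\le3$ almost surely, and no consumer pays more than $7$.

Returning to the original $\varepsilon_0$-equilibrium, the total revenue is at least $M-1$ in the first case and at most $7|\mathcal C|+1$ in the second. Both claims follow from $7|\mathcal C|+1\le2^{-|\mathcal C|}M$. ∎

## 4 Max-Buying and Rank-Buying

Our reduction depends on the incentive to undercut, which makes sellers use a continuum of prices. The other two rules remove this incentive. For max-buying this was noted in [6].

**Proposition 4.1.** *Under max-buying and rank-buying, the problems in Definition 2 and Theorem 3.1 are in NP, even with $\varepsilon$ in binary.*

*Proof.* Under both rules a seller loses no consumer by raising his price to the next budget value. An equilibrium of the finite game on budget values is therefore an equilibrium of the whole game. Rounding its probabilities gives an $\varepsilon$-equilibrium with polynomially many bits. Expected revenues can be computed as in Section 2.2, so this equilibrium can be guessed and verified. For the revenue problem, $B\le\mathrm{opt}\le B|\mathcal C|$, so for $|\mathcal C|\ge3$ it suffices to compare its revenue with $B/2$. With fewer consumers, $\mathrm{opt}$ can be found by trying all purchases and prices for them. ∎

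## 5 Conclusions and Open Problems

We have shown that predicting prices or revenue in the min-buying game is PSPACE-complete when the precision is given in binary. This is so even when all equilibria agree on the answer.

Our upper bound concerns $\varepsilon>0$. For exact equilibria we have proved only hardness. Theorem 3.1 uses one exponentially large budget, and it would be interesting to know how well total revenue can be approximated when all budgets are equal. Finally, our analysis uses that sellers randomize independently. We do not know whether correlated equilibria of Bertrand networks can be computed in time polynomial in the network size and $\log(1/\varepsilon)$.

## References

[1] G. Aggarwal, T. Feder, R. Motwani, and A. Zhu. Algorithms for Multi-Product Pricing. In *Proc. of ICALP*, 2004.

[2] M. Armstrong and J. Vickers. Patterns of Competitive Interaction. *Econometrica*, 90, 2022.

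[3] M. Babaioff, B. Lucier, and N. Nisan. Bertrand Networks. In *Proc. of EC*, 2013. arXiv:1304.6806.

[4] M. Baye, D. Kovenock, and C. de Vries. It Takes Two to Tango: Equilibria in a Model of Sales. *Games and Economic Behavior*, 4, 1992.

[5] C. Bennett. Logical Reversibility of Computation. *IBM Journal of Research and Development*, 17, 1973.

[6] P. Briest and P. Krysta. Buying Cheap is Expensive: Hardness of Non-Parametric Multi-Product Pricing. In *Proc. of SODA*, 2007.

[7] I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. Krimpas, N. Protopapas, and A. Voudouris. Efficiency and Complexity of Price Competition among Single-Product Vendors. arXiv:1502.03945, 2015.

[8] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses. In *Proc. of FOCS*, 2013.

[9] M. Chen, X. Chen, H. Cui, W. Pires, and J. Stockwell. On the Complexity of Mixed Equilibria in First-Price Auctions with Correlated Priors. arXiv:2610.07858, 2026.

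[10] X. Chen, X. Deng, and S.-H. Teng. Settling the Complexity of Computing Two-Player Nash Equilibria. *Journal of the ACM*, 56, 2009.

[11] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The Complexity of Computing a Nash Equilibrium. *SIAM Journal on Computing*, 39, 2009.

[12] J. Feigenbaum, D. Koller, and P. Shor. A Game-Theoretic Classification of Interactive Complexity Classes. In *Proc. of Structure in Complexity Theory*, 1995.

[13] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, and C. Kokkalis. Equilibrium Computation in First-Price Auctions with Correlated Priors. arXiv:2506.05322, 2025.

[14] P. Goldberg, C. Papadimitriou, and R. Savani. The Complexity of the Homotopy Method, Equilibrium Selection, and Lemke-Howson Solutions. In *Proc. of FOCS*, 2011.

[15] M. Hajiaghayi and S. Shin. Settling the Time and Structural Complexity of Bertrand Networks. arXiv:2611.22216, 2026.

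[16] A. Kawamura. Lipschitz Continuous Ordinary Differential Equations are Polynomial-Space Complete. *Computational Complexity*, 19, 2010.

[17] C. Narasimhan. Competitive Promotional Strategies. *Journal of Business*, 61, 1988.

[18] J. Nash. Non-Cooperative Games. *Annals of Mathematics*, 54, 1951.

[19] P. Rusmevichientong, B. Van Roy, and P. Glynn. A Nonparametric Approach to Multiproduct Pricing. *Operations Research*, 54, 2006.

[20] W. Savitch. Relationships between Nondeterministic and Deterministic Tape Complexities. *Journal of Computer and System Sciences*, 4, 1970.

[21] L. Stockmeyer and A. Meyer. Word Problems Requiring Exponential Time. In *Proc. of STOC*, 1973.

[22] M. Telgarsky. Benefits of Depth in Neural Networks. In *Proc. of COLT*, 2016.

[23] H. Varian. A Model of Sales. *American Economic Review*, 70, 1980.

## A Quantified formulas and iterated integrals

*Proof of Proposition 2.1.* We write truth values as $\pm1$ and view a word over $\{\pm1\}$ as a step function. A bar denotes negation. For a step function $f$ let $(Sf)(s)=\operatorname{sgn}\int_0^sf$. Values at finitely many points are ignored.

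**Words:** To a closed prenex formula $\psi$ with $k$ quantifiers we assign a word $\omega(\psi)$ of length $256^k$. For $k=0$ it is the truth value. For $k\ge1$, let $A_0$ and $A_1$ be the words of the two formulas obtained by fixing the outermost variable. Let $A_2$ be the word of the formula $\exists\cdots\exists\,\mathrm{true}$ with $k-1$ quantifiers, negated if the outermost quantifier of $\psi$ is universal. The value of $\psi$ is the majority of the three values represented by $A_0,A_1,A_2$. Put

$$\omega(\psi)=A_0A_0A_1A_1A_2A_2\ (A_0\bar A_0)^{122}\ \bar A_0\bar A_0\bar A_1\bar A_1\bar A_2\bar A_2 .$$

The first six subwords add up the votes, the next $244$ hold the result, and the last six undo the sum, as in reversible computation [5].

We claim that $S^j\omega(\psi)$ has mean zero for $j<k$, and that the mean of $S^k\omega(\psi)$ is within $3/32$ of the value of $\psi$. This is clear for $k=0$, so let $k\ge1$.

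By the claim for the subwords, the running integral of $S^j\omega(\psi)$ returns to zero after each subword as long as $j<k-1$. By induction on $j$, the operator $S^j$ therefore acts on each subword separately for all $j\le k-1$. Since $S$ commutes with negation, the subwords cancel in pairs and the mean is zero.

Now consider the running integral of $S^{k-1}\omega(\psi)$, in units of the subword length. After six subwords it has the sign of the value of $\psi$, and its absolute value is at least $2(1-9/32)>1$. During the next $244$ subwords it moves by at most $1$ from this level. So $S^k\omega(\psi)$ equals the value of $\psi$ on a fraction of at least $244/256$ of the word. Its mean is within $24/256=3/32$ of that value, which proves the claim.

**The function:** Let $m=8n+1$. Divide $[0,1]$ into $2^m$ equal intervals and label them with the letters of $\omega(\Psi)\overline{\omega(\Psi)}$. Let $\theta(\tau)$ be the distance from $2^m\tau$ to the nearest integer. Let $\varphi(\tau)$ be $\theta(\tau)$ times the label at $\tau$. Then $\varphi$ has at most $2^{m+1}$ pieces, of slope $\pm2^m$, and it vanishes at $0$ and $1$.

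For $k\le n$, the sign of $I^k\varphi$ is a rescaled copy of $S^k\omega(\Psi)$ followed by its negation. Thus $I^{k+1}\varphi(1)=0$, and $\varphi$ is regular. Moreover, $I^{n+1}\varphi(1/2)$ is half the mean of $S^n\omega(\Psi)$. It has the correct sign and absolute value at least $29/64>0.45$.

**The circuit:** We use the iterated tent map, a standard way to obtain many linear pieces from few gates (see, e.g., [22]). Let $r_1=2\tau-1$ and $r_{j+1}=2|r_j|-1$. Then $2^{-j}|r_j|$ is the distance from $\tau$ to the nearest odd multiple of $2^{-j}$. Hence

$$\theta=\min\{2^m\tau,\ 2^m(1-\tau),\ \min_{j\le m}2^{m-j}|r_j|\},\qquad \theta\operatorname{sgn}r_j=\max\{-\theta,\min\{\theta,2^{m-j}r_j\}\}.$$

Inside an interval, $r_1>0$ exactly when the first binary digit of $\tau$ is $1$. For $j\ge2$, we have $r_j>0$ exactly when digits $j-1$ and $j$ agree. So the signs of $r_1,\dots,r_m$ determine the index of the interval. Its label can be found in polynomial time by following the base-$256$ digits of the index through the definition of $\omega$.

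Take a Boolean circuit of polynomial size for this computation. Represent true and false by $\theta$ and $-\theta$, and replace AND, OR and NOT by minimum, maximum and negation. The output is $\varphi(\tau)$. At the endpoints of the intervals $\theta=0$ and the output is zero, as required. ∎

## B The Missing Proofs

We need an approximate form of the classical argument that two competing sellers leave no gaps in their prices [4, 17]. For a distribution function $x$, let $x(t^-)$ be the probability of values strictly below $t$.

**Lemma B.1.** *Let $X,Y$ be bounded non-negative random variables with distribution functions $x,y$, and let $\eta>0$. Let $G$ be non-decreasing and $4$-Lipschitz. Let $H$ be continuous with $H(t')-H(t)\ge(t'-t)/3$ for $t'\ge t$. Suppose that $x\le G+\eta$ and $y\le H+\eta$ on $[0,\infty)$, and that almost surely*

$$x(Y^-)\ge G(Y)-\eta,\qquad y(X^-)\ge H(X)-\eta .$$

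*Then the following statements hold.*

*(i) $y\ge H-\eta$ on the support of $X$, and $x\ge G-\eta$ on the support of $Y$.*

*(ii) $\min\{G(0),H(0)\}\le\eta$.*

*(iii) $|x-\min\{1,G\}|\le|G(0)|+53\eta$ on $[0,\infty)$.*

*Proof.* Statement (i) follows by taking limits, because distribution functions are upper semicontinuous.

Let $Z$ be the union of the two closed supports. Every $s\in Z$ satisfies

$$x(s^-)\ge G(s)-\eta\quad\text{or}\quad y(s^-)\ge H(s)-\eta.\tag{3}$$

Indeed, let $s$ be in the support of $X$. If $Y$ has an atom at $s$, the first inequality holds by assumption. Otherwise $y(s^-)=y(s)$ and the second follows from (i). The other case is symmetric. Applying (3) to $s=\min Z$ gives (ii).

For (iii) only the lower bound on $x$ needs proof. We first show that

$$G(r)-x(r)\le|G(0)|+29\eta\qquad\text{for }r\in Z\cup\{0\}.\tag{4}$$

This is clear if $r\le7\eta$ or if $r$ is in the support of $Y$. Otherwise $r$ is in the support of $X$, and

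$$y(r-7\eta)\le H(r)-\tfrac73\eta+\eta<y(r).$$

So the support of $Y$ meets $[r-7\eta,r]$, and (i) gives $x(r)\ge G(r)-29\eta$.

Now let $t\notin Z\cup\{0\}$ with $x(t)<1$. Let $r<t<s$ be the neighbouring points of $Z\cup\{0\}$. If the first inequality of (3) holds at $s$, then $x(t)=x(s^-)\ge G(t)-\eta$. If the second holds, then $H(s)-\eta\le y(r)\le H(r)+\eta$, so $s-r\le6\eta$. Then $G(t)\le G(r)+24\eta$, and (4) completes the proof. ∎

*Proof of Lemma 2.1.* Let $\varepsilon\le1/12$. Until $W$ is fixed below, hidden constants do not depend on $W$.

**Best responses:** Let seller $e$ have $m_e$ consumers, of which $\alpha_e$ are captive with budget $1$. Price $1$ shows that $u_e\ge\alpha_e\ge m_e/2$, unless $e$ is the hub of a source or probe. In these blocks the leaf $a$ has $\alpha_a\ge3W/2$. Prices up to $1/2$ earn him at most $(\alpha_a+W+1)/2<\alpha_a-\varepsilon$, so he does not use them. The hub can therefore earn $W/2$ at price $1/2$.

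In all cases $u_e\ge m_e/3$. Hence prices lie in $[1/4,1]$ almost surely, that is, $0\le T_e\le3$.

Let $Q_e(t)=\alpha_e+\sum x_f(t)$, with one term for each consumer that $e$ shares with a seller $f$. Let $Q_e^-(t)$ be the same expression with $x_f(t^-)$. For the leaf of a probe, add the indicator $\mathbf 1[t\ge1/4]$ to both. The revenue of $e$ at $t$ is $(Q_e(t)+Q^-_e(t))/(2(1+t))$. Taking limits from the right gives the first inequality below. Combining it with well-supportedness gives the second.

$$Q_e(t)\le u_e(1+t)\ \text{ for all }t\ge0,\qquad Q_e^-(T_e)\ge u_e(1+T_e)-8\varepsilon\ \text{ almost surely.}\tag{5}$$

**A global error:** Let $\mathcal L$ be the compact set of non-decreasing $3$-Lipschitz functions on $[0,\infty)$ that equal $0$ at $0$ and $1$ on $[1,\infty)$. For every seller $f$ with a link, choose $z_f\in\mathcal L$ closest to $x_f$ in the supremum norm. Let $\sigma\le1$ be the largest of these distances. Note that $|x_f(t^-)-z_f(t)|\le\sigma$ as well. Put

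$$\eta=(2\sigma+8\varepsilon)/W\le3/W.$$

We show block by block that $\sigma=O(\eta)$.

**Cells:** Consider a cell with hub $h$, weight $w$ and $k$ leaves. For each of its sellers put $v_e=u_e-\alpha_e\in[0,\alpha_e]$ and $\tilde g_e(t)=\sum_{\text{links }\{e,f\}}(z_f(t)-t)$. The function $\tilde g_e$ vanishes at $0$ and $1$ and has slopes in $[-2,4]$. Define

$$G_a(t)=t+\frac{v_a(1+t)-\tilde g_a(t)}w,\qquad G=\min_{\text{leaves }a}G_a,\qquad H(t)=t+\frac{v_h(1+t)-\tilde g_h(t)}{kw}.$$

Since each seller has as many captive as shared consumers, (5) for a leaf $a$ gives

$$x_h\le G_a+\eta,\qquad x_h(T_a^-)\ge G_a(T_a)-\eta\ \text{ almost surely.}\tag{6}$$

Let $X=T_h$, and let $Y=T_a$ for a uniformly random leaf $a$. Inequality (6), together with (5) for the hub, gives the hypotheses of Lemma B.1. Both $G$ and $H$ have slopes in $[1/3,3]$, so the lemma also applies with the two sides exchanged.

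We have $G(0),H(0)\ge0$, $G(1)=1+2G(0)$ and $H(1)=1+2H(0)$. By (ii), one of $G(0),H(0)$ is at most $\eta$. Suppose it is $G(0)$, the other case being symmetric. Then $G(1-10\eta)<1-\eta$, so the support of $X$ contains a point beyond $1-10\eta$. At that point $H\le1+\eta$ by (i). Hence $H(1)\le1+31\eta$, and both $G(0)$ and $H(0)$ are $O(\eta)$.

Put $G^*=G-G(0)(1+t)$ and $H^*=t-\tilde g_h/(kw)$. By (iii),

$$x_h=\min\{1,G^*\}+O(\eta),\qquad \frac1k\sum_{\text{leaves }a}x_a=\min\{1,H^*\}+O(\eta).\tag{7}$$

Both minima belong to $\mathcal L$. This covers the hub, and the leaf if $k=1$.

If $k=2$, then $2H^*$ has slopes in $[1.8,3]$. Since both leaves have non-decreasing distribution functions, each satisfies $x_a(t')-x_a(t)\le3(t'-t)+O(\eta)$ for $t'\ge t$. Also $x_a(0)=O(\eta)$ and $x_a(1)=1-O(\eta)$. The function $\zeta(t)=\inf_{0\le s\le t}\{x_a(s)+3(t-s)\}$ is non-decreasing, $3$-Lipschitz and within $O(\eta)$ of $x_a$. So is $\min\{1,3t,\max\{\zeta(t),3t-2\}\}$, which belongs to $\mathcal L$.

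**Sources and probes:** Let $h$ be the hub and $a$ the leaf. Put $X=T_h$, $Y=T_a$ and

$$G_a(t)=\frac{u_a(1+t)-\alpha_a-\mathbf 1[t\ge1/4]}W,\qquad G(t)=\inf_{s\ge t}G_a(s),\qquad H(t)=\frac{u_h(1+t)-\sum_{\text{links }\{h,f\}}z_f(t)}W .$$

The indicator is present only for a probe. Inequality (5) again gives (6). Since $x_h$ is non-decreasing and $G\le G_a$, we may replace $G_a$ by $G$ there. The function $G$ is non-decreasing and $4$-Lipschitz, and $H$ has slopes at least $1/2-6/W$. So Lemma B.1 applies.

We have $H(0)\ge1/2>\eta$. Therefore $G(0)=(u_a-\alpha_a)/W$ lies in $[0,\eta]$. By (iii), $x_h=z+O(\eta)$, and $z\in\mathcal L$. The leaf has no links and does not affect $\sigma$.

**Fixing $W$:** We have shown that $\sigma\le C_0\eta=C_0(2\sigma+8\varepsilon)/W$ for an absolute constant $C_0$. Fix $W\ge4C_0$. Then $\sigma\le4\varepsilon$. Hence $\eta=O(\varepsilon)$ and $\tilde g_e=g_e+O(\varepsilon)$.

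Statement (b) is now (7). For (c) put $\lambda=v_a-v_{a'}$. The formula for $\xi_h$ is the first equation of (7). The bounds on the mass of intervals follow from the second, as $H^*$ is continuous. By (6), almost surely $G_a(T_a)\le G_{a'}(T_a)+2\eta$. This is the claimed inequality for the points used by $a$, and the one for $a'$ is symmetric.

It remains to prove the two formulas in (a). By (6) the leaf uses no point beyond $t_2+O(\varepsilon)$, because $G_a>1+\eta$ there. Hence $H(t_2)\ge1-O(\varepsilon)$. Since $x_h=z+O(\varepsilon)$, the support of the hub contains a point beyond $t_2-O(\varepsilon)$, and (i) gives $H(t_2)\le1+O(\varepsilon)$. Solving $H(t_2)=1+O(\varepsilon)$ for $u_h$ gives the first formula.

In a probe, $x_h=2t_1+O(\varepsilon)$ on $[t_1,1/4)$, while $G_a(t)\ge2t$ there. By (6), the leaf uses no point of $(t_1+O(\varepsilon),1/4)$. Thus $\Pr[T_a<1/4]\le H(t_1)+O(\varepsilon)$. The support of the hub meets $[t_1-O(\varepsilon),t_1]$, so (i) gives the matching lower bound. Since $T_a<1/4$ means $p(a)>4/5$, this is the second formula. ∎
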